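# ON THE SIMULATION COST OF DISCOUNTED DYNAMIC PROGRAMMING WITH $n$-DIMENSIONAL ACTIONS

Claude

*Autonomous unpublished manuscript*

Nowak [12] studied a discounted model whose actions lie in $\mathbb R^n$, whose law of motion is setwise continuous in the action, and whose data are only measurable in the state. We ask how the modulus of this continuity and the discount factor $\beta$ together determine the number of simulated transitions needed, in the worst case, to find the optimal reward at one state within $\varepsilon$.

Let the actions lie in $[0,1]^n$ and let the reward function be known, bounded and upper semi-continuous in the action. Suppose that the law of motion varies by at most $\omega_k$ in total variation on each dyadic cube of side $2^{-k}$. For fixed $\beta$ and a fixed geometrically decaying modulus $\omega$, we prove that the exponent of $1/\varepsilon$ in the cost is $n/t+O(\log n)$, where $t$ is the largest number such that

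$$\beta\Big(1+(2^t-1)\sum_{k\ge0}\omega_k2^{kt}\Big)\le 1 .$$

For $\omega_k=2^{-\alpha k}$ this gives $2^{-t}=\beta+(1-\beta)2^{-\alpha}$. Under the usual Hölder condition of order $\alpha\le1$ with constant $1$, the exponent is $n/(\alpha(1-\beta))$, up to a factor between $2^{-\alpha}$ and $2^{\alpha/2}$ and a logarithmic remainder. In that case it also exceeds the one-step exponent $2+n/\alpha$, for every $n$ and every $\beta>0$. The number $t$ comes from a renewal equation, which is treated in Section 2. Related results are due to Kearns, Mansour and Ng [10], Beck et al. [1], and Meunier, Reisinger and Zhang [11].

**1. Notation and definitions.** We write $\log$ for the logarithm to base $2$ and $|a|$ for the maximum norm on $\mathbb R^n$. Put $A:=[0,1]^n$. A *cube of order $k$* is one of the $2^{nk}$ closed dyadic subcubes of $A$ with side $2^{-k}$. Its *children* are the cubes of order $k+1$ which it contains. We fix $0<\beta<1$ and put $H:=1/(1-\beta)$.

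The total variation distance of two probability measures is

$$d(p,p'):=\sup\Big\{\Big|\int u\,dp-\int u\,dp'\Big| : u \text{ measurable},\ 0\le u\le1\Big\}.$$

A *modulus* is a sequence $1\ge\omega_0\ge\omega_1\ge\dots$ with $\omega_0>0$ and $\omega_k\to0$.

We use Hoeffding's inequality in the following form. The mean of $m$ independent copies of a variable with values in $[0,b]$ differs from its expectation by more than $xb$ with probability at most $2e^{-2mx^2}$.

**2. Renewal lemma.** Given a modulus $\omega$, let $X$ be a random variable with values in $\{0,1,\dots\}$ such that $\Pr(X>k)=\omega_k$. Put $\Phi(z):=Ez^X$, so that

$$\Phi(z)=1+(z-1)\sum_{k\ge0}\omega_kz^k,\qquad z>1.$$

The *root* of $\omega$ is the number

$$t:=\sup\{x\ge0:\ \beta\Phi(2^x)\le1\}.$$

It is finite because $\omega_0>0$, and $\beta\Phi(2^t)\le1$ by monotone convergence. It is positive if and only if $\omega_k=O(\rho^k)$ for some $\rho<1$. For $\omega_k=\Lambda2^{-\alpha k}$ with $0<\Lambda\le1$, summing the geometric series gives

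$$2^{-t}=\frac{y+2^{-\alpha}}{y+1},\qquad\text{where } y:=\frac{\beta\Lambda}{1-\beta}. \tag{2.1}$$

Let $X_1,X_2,\dots$ be independent copies of $X$. For an integer $c\ge1$ put

$$\tau_c:=\min\{i: X_1+\dots+X_i\ge c\},\qquad e_c:=E\beta^{\tau_c}.$$

LEMMA 2.1. *If $x>t$, then $e_c\ge2^{-xc}$ for all sufficiently large $c$.*

Proof. The time $\tau_c$ is finite almost surely, so $0<e_c\le1$. Restarting the walk at $\tau_c$ shows that $e_{c+c'}\ge e_ce_{c'}$. By Fekete's lemma, $e_c^{1/c}$ tends to a limit $\lambda\in(0,1]$.

Let $1<z<1/\lambda$. Then $F(z):=\sum_{c\ge1}e_cz^c$ is finite and positive. Conditioning on $X_1$ gives

$$e_c\ge\beta\sum_{k<c}\Pr(X=k)\,e_{c-k}.$$

Hence $F(z)\ge\beta\Phi(z)F(z)$, and so $z\le2^t$. It follows that $\lambda\ge2^{-t}>2^{-x}$. ∎

**3. The model and its simulation cost.** We use the model $(S,A,\varphi,q,r,\beta)$ of [12]. The state space $S$ is standard Borel. The sets $\varphi(s)\subset A$ of feasible actions are non-empty and closed, and $\varphi$ has a Borel graph $G$. The law of motion $q$ is a transition probability from $G$ to $S$. The reward $r$ is Borel on $G$ and upper semi-continuous in the action, and it is normalized by $0\le r\le1-\beta$.

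We consider two classes of models. The first is given by a modulus $\omega$, the second by constants $\alpha,\Lambda\in(0,1]$.

B1. $d\big(q(\cdot|s,a),q(\cdot|s,a')\big)\le\omega_k$ whenever $a,a'\in\varphi(s)$ lie in one cube of order $k$.

B2. $d\big(q(\cdot|s,a),q(\cdot|s,a')\big)\le\Lambda|a-a'|^\alpha$ for all $a,a'\in\varphi(s)$.

Each is assumption A1 of [12], the continuity of $a\mapsto\int u\,dq(\cdot|s,a)$, with a modulus common to all states and all Borel $u:S\to[0,1]$. Condition B2 implies B1 with $\omega_k=\Lambda2^{-\alpha k}$.

We need two facts from [12]. First, the optimal reward $v:S\to[0,1]$ is Borel and satisfies

$$v(s)=\max_{a\in\varphi(s)}Lv(s,a),\qquad Lv(s,a):=r(s,a)+\beta\int_S v\,dq(\cdot|s,a)$$

(see the proofs of Theorems 5.1 and 5.2 there). Second, for each cube $C$ the set of states with $\varphi(s)\cap C\ne\emptyset$ is Borel. On this set there is a Borel map $m_C$ such that $m_C(s)$ maximizes $r(s,\cdot)$ over $\varphi(s)\cap C$ (Section 2 there).

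A *planner* knows $S,\varphi,r,\beta$, the class and an initial state $s$, but it does not know $q$. In one *call* it chooses any $(s',a)\in G$ and receives a fresh sample from $q(\cdot|s',a)$. Its choices are measurable and may be adaptive and randomized. Only calls are counted.

Let $N(\varepsilon)$ be the least $N$ with the following property. For all $S,\varphi,r,s$ there is a planner which, for every $q$ in the class, makes at most $N$ calls and returns a number $U$ with

$$\Pr\big(U\le v(s)\le U+\varepsilon\big)\ge 2/3 .$$

Our problem is to evaluate

$$\gamma_-:=\liminf_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)},\qquad \gamma_+:=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)} .$$

**4. A criterion for upper bounds.** A constant factor lost in the accuracy at each stage of a recursion acts like a larger $\beta$, and so changes the root. We avoid such losses in two ways. The value of a successor is enclosed in nested intervals, so that each correction is bounded by the difference of two consecutive accuracies. Also, each cube is represented by the best action found in it so far, which makes the discretization error one-sided.

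Given $z>1$, $\sigma>1$, $0<\eta<1$ and $\gamma>0$, put

$$\eta_k:=\frac{\eta}{(k+1)(k+2)z^{k+1}},\qquad \ell_k:=\lceil\ln(1/\eta_k)\rceil,\qquad M_k:=\lceil2n(k+1)/\eta_k^2\rceil .$$

THEOREM 4.1. *Assume* B1 *and*

$$\beta\sigma\big(\Phi(z)+4\eta\big)\le1, \tag{4.1}$$

$$2\sum_{k\ge0}(k+1)2^{nk}M_k\ell_kz^{-k\gamma}\le\sigma^\gamma. \tag{4.2}$$

*Then for every $\delta>0$ and every integer $\ell\ge1$ there is a procedure $\mathcal P(s,\delta,\ell)$ which makes at most $\ell\delta^{-\gamma}$ calls and returns a number $U$ and an action $\hat a\in\varphi(s)$ such that, with probability at least $1-e^{-\ell}$,*

$$U\le Lv(s,\hat a)\le v(s)\le U+\delta. \tag{4.3}$$

Proof. For $\delta\ge1$ return $U=0$ and $\hat a=m_A(s)$. We proceed by induction on the least $i\ge0$ with $\sigma^i\delta\ge1$. Ties are broken in a fixed order, so all the operations below are Borel in the state.

Let $\delta<1$. Put $\delta_k:=\sigma\delta z^k$, and let $J$ be the least $k\ge0$ with $\delta_k\ge1$. The procedures with accuracies $\delta_k$ are already defined, and

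$$\sum_{k\ge0}\eta_k\delta_{k+1}=\eta\delta_0,\qquad \sum_{k\ge0}\omega_k(\delta_{k+1}-\delta_k)=(\Phi(z)-1)\delta_0. \tag{4.4}$$

*Step 1: nested intervals.* Given a state $s'$, put $B_J:=0$. For $j=J-1,\dots,0$, let $U_j$ be the number returned by a new run of $\mathcal P(s',\delta_j,\ell_j)$. Let $B_j$ be the point of $[B_{j+1},\,B_{j+1}+\delta_{j+1}-\delta_j]$ nearest to $U_j$. The intervals $I_j:=[B_j,B_j+\delta_j]$ satisfy $I_0\subset\dots\subset I_J$, and $v(s')\in I_J$.

If $v(s')$ belongs to both $I_{j+1}$ and $[U_j,U_j+\delta_j]$, then it belongs to $I_j$. This is clear if $B_j=U_j$. If $B_j>U_j$, then $B_j=B_{j+1}\le v(s')\le B_j+\delta_j$. If $B_j<U_j$, then $B_j\le v(s')\le B_{j+1}+\delta_{j+1}=B_j+\delta_j$.

Thus $v(s')\in I_0$ if all the runs succeed. If $j$ is the largest index of a run which fails, then $v(s')\in I_{j+1}$, and its distance from $I_0$ is at most $\delta_{j+1}$. By (4.4), the expected distance of $v(s')$ from $I_0$ is therefore at most $\sum_je^{-\ell_j}\delta_{j+1}\le\eta\delta_0$.

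For $k<J$ put $D_k(s'):=B_k-B_{k+1}$ and $u_k(s'):=ED_k(s')$. The functions $u_k$ are Borel and their sum is $EB_0$. Hence

$$0\le D_k\le\delta_{k+1}-\delta_k,\qquad -\eta\delta_0\le v-\sum_{k<J}u_k\le(1+\eta)\delta_0. \tag{4.5}$$

A copy of $D_k(s')$ requires only the runs with $j\ge k$.

Put $g_k(a):=\int u_k\,dq(\cdot|s,a)$. By B1 and (4.5), for feasible $a,a'$ in one cube of order $k$,

$$|g_k(a)-g_k(a')|\le\omega_k(\delta_{k+1}-\delta_k). \tag{4.6}$$

*Step 2: the procedure.* We consider only cubes which meet $\varphi(s)$. To each such cube $C$ of order at most $J$ we assign an action $a_C\in\varphi(s)\cap C$ and a score $W_C$. For order $J$, put $a_C:=m_C(s)$ and $W_C:=r(s,a_C)$.

For $C$ of order $k<J$, let $C'$ be its child with the greatest score, and put $a_C:=a_{C'}$. Make $\ell M_k$ calls at $(s,a_C)$. At each state obtained, generate an independent copy of $D_k$, and let $\hat g_C$ be the mean of these copies. Put $W_C:=W_{C'}+\beta\hat g_C$.

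The procedure returns $\hat a:=a_A$ and $U:=W_A-2\beta\eta\delta_0$.

*Step 3: accuracy.* Apply Hoeffding's inequality conditionally on each $a_C$. The inequalities

$$|\hat g_C-g_k(a_C)|\le\eta_k\delta_{k+1}\qquad(C\text{ of order }k<J) \tag{4.7}$$

hold simultaneously, except with probability at most

$$\sum_{k\ge0}2^{nk+1}e^{-4\ell n(k+1)}\le e^{-\ell}\sum_{k\ge0}(2e^{-3})^{n(k+1)}\le e^{-\ell}.$$

Assume (4.7) and put $Q_k(a):=r(s,a)+\beta\sum_{k\le j<J}g_j(a)$. We claim that, for $C$ of order $k$ and every $a\in\varphi(s)\cap C$,

$$Q_k(a)-\beta\sum_{k\le j<J}\big(\eta_j\delta_{j+1}+\omega_j(\delta_{j+1}-\delta_j)\big)\ \le\ W_C\ \le\ Q_k(a_C)+\beta\sum_{k\le j<J}\eta_j\delta_{j+1}.$$

For $k=J$ this follows from the definition of $m_C$. Suppose it holds for $k+1$. The right inequality for $k$ follows from (4.7). For the left one, $a$ lies in some child $C''$ of $C$, and $W_{C'}\ge W_{C''}$. It remains to note that, by (4.6) and (4.7),

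$$\hat g_C\ge g_k(a)-\eta_k\delta_{k+1}-\omega_k(\delta_{k+1}-\delta_k).$$

Now take $C=A$ and an optimal action $a$. By (4.4) and (4.5),

$$v(s)-\beta\delta_0\big(\Phi(z)+2\eta\big)\le W_A\le Lv(s,\hat a)+2\beta\eta\delta_0 .$$

Together with (4.1), this gives (4.3).

*Step 4: cost.* For $k<J$ we have $\delta_k<1$. Hence one call followed by one copy of $D_k$ costs at most $2\sum_{k\le j<J}\ell_j\delta_j^{-\gamma}$ calls. Since $2^{nk}M_k$ increases with $k$, the total is at most

$$2\ell\sum_{k<J}2^{nk}M_k\sum_{k\le j<J}\ell_j\delta_j^{-\gamma}\le2\ell(\sigma\delta)^{-\gamma}\sum_{j\ge0}(j+1)2^{nj}M_j\ell_jz^{-j\gamma}.$$

By (4.2), this does not exceed $\ell\delta^{-\gamma}$. ∎

Estimating a telescoping sum with a different sample size for each term is the multilevel method of Heinrich [7] and Giles [5]. It was applied to the optimality equation in [1]. Truncation of successive corrections is used for finite models in [9]. Smoothness measured on the cells of a hierarchical partition is familiar from bandit problems (see [4] and [6]).

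**5. A criterion for lower bounds.** In this section the class is either B1 or B2. A *goal model* has a finite state space $Y$ with an absorbing state $g$, and the same closed set $F\subset A$ of feasible actions at every state. Its reward is $1-\beta$ at $g$ and $0$ elsewhere. Thus $v(g)=1$.

A *blind procedure* handles tokens, each of which carries a hidden state. It starts with one token, carrying a state $y_0\ne g$. In a call it chooses an existing token, whose state is $y$, say, and an action $a\in F$. It receives a new token with a state drawn from $q(\cdot|y,a)$, and is told only whether that state is $g$.

LEMMA 5.1. *Let $N:=N(\varepsilon)<\infty$, and fix $Y,g,F$. There is a blind procedure with at most $N$ calls whose output satisfies*

$$\Pr\big(U\le v(y_0)\le U+\varepsilon\big)\ge3/5$$

*for every goal model in the class with these $Y,g,F$, and every $y_0\ne g$.*

Proof. We give the states random names, as is usual in lower bounds for generic algorithms (cf. [14]). Identify $Y\setminus\{g\}$ with $\{1,\dots,D\}$. For large $M$ put $S:=\{s_0,g\}\cup\{1,\dots,M\}^2$, and take permutations $\pi_1,\dots,\pi_M$ of $\{1,\dots,M\}$. The state $s_0$ represents $y_0$. A pair $(j,x)$ represents $\pi_j(x)$ if $\pi_j(x)\le D$. The other pairs, and $g$, are absorbing.

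At a state representing $y$, under the action $a$, draw $y'$ from $q(\cdot|y,a)$. If $y'=g$, move to $g$. Otherwise move to $(j,\pi_j^{-1}(y'))$ with $j$ uniform. This is a goal model. It belongs to the class, since applying the same transition probability to two measures does not increase $d$. By the optimality equation, its optimal reward at $s_0$ is $v(y_0)$.

Take a planner with $N$ calls for these $S,\varphi,r,s_0$. The blind procedure runs it as follows. The first token is named $s_0$, and each new token not carrying $g$ is named by a uniformly random pair. Calls at names are passed to their tokens. Any other call is answered with the state at which it was made. The procedure stops with output $0$ if the first coordinate of a new name has occurred before.

Compare this with a true run in which the $\pi_j$ are independent and uniform, revealing their values only when needed. Each call reveals at most two values. A call at a pair not seen before finds that it represents a state with conditional probability at most $D/(M-2N)$. A newly drawn $j$ has occurred before with probability at most $2N/M$. If it has not, then $\pi_j^{-1}(y')$ is uniform and independent of $y'$ and of the past.

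Hence the two runs can be coupled so that they agree, except with probability at most $N\big(D/(M-2N)+2N/M\big)$. This is less than $1/15$ for large $M$. ∎

In the next theorem $X$, $e_c$ and $t$ are defined as in Section 2 from an arbitrary modulus.

THEOREM 5.2. *Let $K>1$. Suppose that for each $c\ge1$, with $p_k:=\Pr(\min(X,c)=k)$, there are a closed set $F\subset A$, a probability measure $\nu$ on $F$ and Borel functions $\psi_k:F\times F\to[0,p_k]$, $0\le k\le c$, such that*

(i) *$\psi_k(\theta,\theta)=p_k$ for all $\theta\in F$;*

(ii) *$\int\psi_k(a,\theta)\,\nu(d\theta)\le p_kK^{-k}$ for all $a\in F$;*

(iii) *for each $\theta$, the probability vector $\big(\psi_0,\dots,\psi_c,1-\sum_k\psi_k\big)(a,\theta)$ satisfies, as a function of $a$, the continuity condition of the class.*

*Then $N(\varepsilon)\ge K^c/5$ whenever $\varepsilon<e_c$. Consequently $\gamma_-\ge(\log K)/t$, where the right side is $\infty$ if $t=0$.*

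Proof. Let $\varepsilon<e_c$. We may assume that $N:=N(\varepsilon)<\infty$. Choose $m$ with $E[\beta^{\tau_c};\tau_c\le m]>\varepsilon$.

For $\theta_0,\dots,\theta_{m-1}\in F$ we define a goal model. Its states are $g$, a second absorbing state $\partial$, and the pairs of integers $(i,x)$ with $0\le i<m$ and $0\le x<c$. At $(i,x)$ the action $a$ produces the outcome $k$ with probability $\psi_k(a,\theta_i)$. The system then moves to $g$ if $x+k\ge c$, and to $(i+1,x+k)$ if that pair is a state. In all remaining cases it moves to $\partial$.

By (iii) the model belongs to the class. By (i), using the action $\theta_i$ at time $i$ shows that $v(0,0)>\varepsilon$. Clearly $v(\partial)=0$. So the procedure of Lemma 5.1 returns $U\le0$ with probability at least $3/5$ when started from $\partial$, and at most $2/5$ when started from $(0,0)$.

Let the $\theta_i$ be independent with law $\nu$, and fix the internal randomness of the procedure. Until $g$ is reported, it makes the same calls as when started from $\partial$. These form a fixed tree of at most $N$ calls. Consider one of them, and let $a_0,\dots,a_{i-1}$ be the actions along the branch which ends with it. The probability that this branch, started from $(0,0)$, first reaches $g$ at this call is zero if $i>m$. Otherwise it is

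$$\sum\ \prod_{j<i}\int\psi_{k_j}(a_j,\theta)\,\nu(d\theta)\ \le\ K^{-c}\sum\ \prod_{j<i}p_{k_j}\ \le\ K^{-c},$$

where the sums run over the sequences $(k_0,\dots,k_{i-1})$ whose partial sums first reach or exceed $c$ at the last term.

Thus $g$ is reported with probability at most $NK^{-c}$, whence $NK^{-c}\ge1/5$. For the last assertion take $x>t$, let $c$ be the largest integer with $2^{-xc}>\varepsilon$, and apply Lemma 2.1. This gives $\gamma_-\ge(\log K)/x$. ∎

**6. The exponent of the cost.** We now combine the two criteria.

THEOREM 6.1. *Consider the class* B1, *and let $t$ be the root of $\omega$. If $t=0$, then $\gamma_-=\infty$. If $t>0$ and $\Gamma:=n/t$, then*

$$\Gamma\ \le\ \gamma_-\ \le\ \gamma_+\ \le\ \Gamma+c_1H\big(t+\log(2nH(1+\Gamma))\big), \tag{6.1}$$

*where $c_1$ is an absolute constant. In particular, for fixed $\beta$ and $\omega$ with $t>0$, both exponents are $n/t+O(\log n)$ as $n\to\infty$.*

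Proof. For the lower bound we apply Theorem 5.2 with $K=2^n$. Let $F$ be the set of centres of the cubes of order $c$, and let $\nu$ be uniform on $F$. Put $\psi_k(a,\theta):=p_k$ if $a$ and $\theta$ lie in one cube of order $k$, and $\psi_k(a,\theta):=0$ otherwise.

Each point of $F$ lies in exactly one cube of each order $k\le c$, so (i) and (ii) hold. If distinct $a,a'\in F$ lie in one cube of order $k$, then $k<c$ and $\psi_j(a,\theta)=\psi_j(a',\theta)$ for $j\le k$. The distance of the two vectors in (iii) is then at most $\sum_{j>k}p_j=\omega_k$. Hence $\gamma_-\ge n/t$.

For the upper bound let $t>0$. For a number $R\ge1$, to be chosen, put

$$x:=\frac{R}{2(\Gamma+R)},\quad z:=2^{(1-x)t},\quad \sigma:=e^{x/(2H)},\quad \eta:=\frac{x}{8H},\quad \gamma:=\Gamma+R+4 .$$

By Jensen's inequality,

$$\beta\Phi(z)\le\beta\,\Phi(2^t)^{1-x}\le\beta^x\le e^{-x/H}.$$

Also $\Phi(z)+4\eta\le\Phi(z)e^{x/(2H)}$, because $\Phi(z)\ge1$. This proves (4.1).

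Next, $z^\gamma\ge2^nz^4$, $\ell_k\le1/\eta_k$ and $M_k\le3n(k+1)/\eta_k^2$. So the left side of (4.2) is at most

$$6n\eta^{-3}z^3\sum_{k\ge0}(k+1)^5(k+2)^3z^{-k}\le6\cdot8!\;n\eta^{-3}z^3(1-1/z)^{-9}.$$

Here $\eta^{-1}\le16H(1+\Gamma)$. Since $z\ge2^{t/2}$, we also have $(1-1/z)^{-1}\le1+1/\ln z\le3(1+\Gamma)$. Therefore the left side of (4.2) is at most

$$\Xi:=c_0\,nH^32^{3t}(1+\Gamma)^{12},\qquad c_0:=6\cdot8!\cdot16^3\cdot3^9.$$

The right side is at least $e^{R/(4H)}$, so (4.2) holds for $R:=4H\ln\Xi$. Theorem 4.1 with $\ell=2$ gives $N(\varepsilon)\le2\varepsilon^{-\gamma}$ for all $\varepsilon>0$, and (6.1) follows. ∎

The same procedure yields a policy. For $0<\varepsilon<1$, put $\delta:=\varepsilon(1-\beta)/2$ and $\ell:=\lceil\ln(1/\delta)\rceil$. Let $\pi(\cdot|s)$ be the law of the action returned by $\mathcal P(s,\delta,\ell)$. Since $0\le Lv\le v\le1$, (4.3) gives

$$\int Lv(s,a)\,\pi(da|s)\ge v(s)-\varepsilon(1-\beta).$$

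Iterating this inequality, as in Theorem 4.2 of [12], shows that the randomized stationary policy $\pi$ is $\varepsilon$-optimal at every state. Each of its decisions takes at most $\ell\delta^{-\gamma}$ calls.

THEOREM 6.2. *Consider the class* B2, *and put*

$$\Gamma_0:=\frac n\alpha\Big(1+\frac{\beta\Lambda}{1-\beta}\Big).$$

*Then, with an absolute constant $c_2$,*

$$2^{-\alpha}\Gamma_0\le\frac n\alpha\Big(1+\frac{2^{-\alpha}\beta\Lambda}{1-\beta}\Big)\le\gamma_-\le\gamma_+\le2^{\alpha/2}\Gamma_0+c_2H\log(2H\Gamma_0).$$

*In particular, $\gamma_\pm/\Gamma_0\to1$ as $\alpha\to0$ with $n,\beta,\Lambda$ fixed.*

Proof. By (2.1), the root of the modulus $\Lambda2^{-\alpha k}$ satisfies $t\le\alpha$ and

$$t\ln2\ge1-2^{-t}=\frac{1-2^{-\alpha}}{1+y}\ge\frac{2^{-\alpha/2}\alpha\ln2}{1+y}.$$

Thus $n/t\le2^{\alpha/2}\Gamma_0$. As $n\le\Gamma_0$, the upper bound follows from (6.1).

For the lower bound, let $Z$ be a positive random variable with $\Pr(Z<\rho)=\min(1,\Lambda\rho^\alpha)$, and put $V:=\min(1,2Z)$. Fix $h>0$ and let $X$ be the largest integer with $V\le2^{-hX}$. In Theorem 5.2 take $F=A$, Lebesgue measure $\nu$, $K=2^{nh}$, and

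$$\psi_k(a,\theta):=\Pr\big(\min(X,c)=k,\ |a-\theta|\le Z\big).$$

Condition (i) is clear. Condition (ii) holds because a ball of radius $Z$ has $\nu$-measure at most $V^n$. The distance in (iii) between the vectors at $a$ and $a'$ is at most the probability that $Z$ lies between $|a-\theta|$ and $|a'-\theta|$. This is at most $\Lambda|a-a'|^\alpha$.

Write the root belonging to $X$ as $h\xi$. Then $\xi>0$, since $X$ has geometric tails, and Theorem 5.2 gives $\gamma_-\ge n/\xi$. As $2^{hX}\ge2^{-h}/V$, we have $\beta EV^{-\xi}\le2^{h\xi}$. The expectation is finite only for $\xi<\alpha$, and then

$$EV^{-\xi}=1+\frac{2^{-\alpha}\Lambda\,\xi}{\alpha-\xi}.$$

Using $2^{h\xi}\le2^h$, we obtain $\alpha/\xi\ge1+2^{-\alpha}\beta\Lambda/(2^h-\beta)$. Now let $h\to0$. ∎

For finitely many actions, Kearns, Mansour and Ng [10] gave a bound on the cost which is independent of $S$ and quasi-polynomial in $1/\varepsilon$. Beck et al. ([1], Theorem 1.1) obtained a polynomial bound. For deterministic systems with $K$ actions, the exponent $\log K/\log(1/\beta)$ appears in [8]. This is the value of $\Gamma$ for $\omega=(1,0,0,\dots)$ and $K=2^n$. The cost at a single state is also studied in the recent preprints [15] and [16], which we have seen only in part.

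Meunier, Reisinger and Zhang [11] admit general action spaces and obtain polynomial cost for the entropy-regularized equation. The methods of [13] and [2] evaluate transition densities and require them to be regular in the state. Hölder continuity in the action, in total variation, is used in [3] for models of low rank. We know of no earlier result which identifies the leading term of the exponent under B1 or B2.

Our bounds do not give the exact exponent for fixed $n$. In the class B2 with fixed $\alpha$, they also leave the leading constant open within the factor $2^{3\alpha/2}$.

**7. Appendix.** Under B2, a grid and Hoeffding's inequality give $\max_a\int u\,dq(\cdot|s,a)$, for a known $u:S\to[0,1]$, with $O(\varepsilon^{-\kappa}\log(1/\varepsilon))$ calls, where

$$\kappa:=2+n/\alpha .$$

This is the usual exponent for bandits with a continuum of arms (cf. [4]). For small $\beta$ the lower bound of Theorem 6.2 is less than $\kappa$, because it takes no account of sampling noise. We show that the discounted problem is nevertheless strictly harder.

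THEOREM 7.1. *In the class* B2, *$\gamma_->2+n/\alpha$ for all $n\ge1$, all $\alpha,\Lambda\in(0,1]$ and all $\beta\in(0,1)$.*

Proof. For a positive integer $J$, let $b$ be the least integer with $2^{\kappa\alpha b}\ge16J^2$. Then $2^{\alpha b}=O(J^{2/\kappa})$, and $\kappa>2$. So we can fix $J$ such that

$$J2^{-\alpha J}\le\tfrac14,\qquad B:=\beta\Lambda(1-2^{-\alpha})J2^{-\alpha(b+1)}\ge2 .$$

Let $\Theta$ be the set of centres of the cubes of order $2J+b$, and put $\rho_k:=2^{-k-b-1}$. For $J<k\le2J$, $a\in A$ and $\theta\in\Theta$, let $h_k(a,\theta)$ be $J\Lambda$ times the length of

$$[\rho_{k+1}^\alpha,\rho_k^\alpha]\cap\big[\,|a-\theta|^\alpha,\infty\big).$$

The function $h_k(\cdot,\theta)$ is greatest at $\theta$ and does not exceed $J2^{-\alpha(k+b)}\le1/4$. It vanishes unless $|a-\theta|<\rho_k$, which for a given $a$ holds for at most a fraction $2^{-n(k+b)}$ of $\Theta$. Hence, for $\theta$ uniform on $\Theta$,

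$$E_\theta\, h_k(a,\theta)^2\le J^22^{-\kappa\alpha(k+b)}\le2^{-\kappa\alpha k}/16. \tag{7.1}$$

*The model.* We define a goal model with $F=A$. Besides $g$ and an absorbing state $\partial$, it has states $(c,-)$ and $(c,\theta)$, $\theta\in\Theta$. The integer $c$, called the *level*, runs from $1-2J$ to some finite bound.

If $c\le0$, the system moves to $g$ with probability $1/2$ from $(c,-)$ and $3/4$ from $(c,\theta)$. Otherwise it moves to $\partial$.

If $c\ge1$, draw $k$ uniformly from $\{J+1,\dots,2J\}$ and $\theta'$ uniformly from $\Theta$. The system moves to $(c-k,\theta')$ with probability $\frac12+h$, and to $(c-k,-)$ otherwise. Here $h=0$ at $(c,-)$, and $h=h_k(a,\theta)$ at $(c,\theta)$. The intervals defining the $h_k$ do not overlap, so

$$J^{-1}\sum_k|h_k(a,\theta)-h_k(a',\theta)|\le\Lambda|a-a'|^\alpha .$$

Thus B2 holds.

*The difference of values.* By induction, $\Delta_c:=v(c,\theta)-v(c,-)$ is positive and independent of $\theta$, and the action $\theta$ is optimal at $(c,\theta)$. We have $\Delta_c=\beta/4$ for $c\le0$, and

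$$\Delta_c=\frac BJ\sum_{J<k\le2J}2^{-\alpha k}\Delta_{c-k},\qquad c\ge1 .$$

Put $\alpha':=\alpha-1/(2J)$, which is positive. Since $B2^{-k/(2J)}\ge1$ for $k\le2J$, induction gives

$$\Delta_c\ge\tfrac14\beta\,2^{-2J\alpha}\,2^{-\alpha'c}. \tag{7.2}$$

*The information.* Write $\mathrm{KL}$ for relative entropy, with natural logarithms. Consider any blind procedure with a bounded number $T$ of calls, and let it also be told the level of each new token. Let $P^-$ and $P^\theta$ be the laws of its record when it starts from $(c,-)$ and $(c,\theta)$, and put $P^+:=E_\theta P^\theta$. We claim that

$$\mathrm{KL}(P^-\|P^+)\le2^{-\kappa\alpha c}\,E^-T. \tag{7.3}$$

We may fix the internal randomness of the procedure, so that only finitely many records are possible. For $c\le0$, each call at the first token contributes $\frac12\ln\frac43<1$, and the other calls contribute nothing. Let $c\ge1$, and assume (7.3) at all lower levels.

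Suppose that the $i$-th call at the first token uses the action $a_i$ and produces a token of level $c-k_i$. This token and its descendants form the $i$-th *branch*, in which $T_i$ calls are made. Let $f_i^-$ be the probability of the answers obtained in the branch, given its calls, if its first state is $(c-k_i,-)$. Let $f_i^+$ be this probability if its first state is $(c-k_i,\theta')$ with $\theta'$ uniform. The likelihood factors over the branches. With $h^{(i)}:=h_{k_i}(a_i,\theta)$, we get

$$\ln\frac{dP^-}{dP^\theta}=\sum_iZ_i,\qquad Z_i:=\ln\frac{\frac12f_i^++\frac12f_i^-}{(\frac12+h^{(i)})f_i^++(\frac12-h^{(i)})f_i^-}.$$

Under $P^-$, condition on $k_i$ and on all the randomness outside the $i$-th branch. This fixes $a_i$ and $h:=h^{(i)}$, and leaves the two kinds of first state equally likely. The calls in the branch now form a deterministic procedure started at level $c-k_i$. Let $P_i^\pm$ be the laws of its record, and put $\mu_h:=(\frac12+h)P_i^++(\frac12-h)P_i^-$. The conditional expectation of $Z_i$ is $\mathrm{KL}(\mu_0\|\mu_h)$.

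We use the standard inequalities

$$\sum\big(\sqrt p-\sqrt{p'}\big)^2\le \mathrm{KL}(p\|p')\le\sum\frac{(p-p')^2}{p'}.$$

Since $\mu_h\ge(P_i^++P_i^-)/4$, they give

$$\mathrm{KL}(\mu_0\|\mu_h)\le4h^2\sum\frac{(P_i^+-P_i^-)^2}{P_i^++P_i^-}\le8h^2\sum\Big(\sqrt{P_i^+}-\sqrt{P_i^-}\Big)^2\le8h^2\,\mathrm{KL}(P_i^-\|P_i^+).$$

By the induction hypothesis and $P_i^-\le2\mu_0$, the last expression is at most $16h^22^{-\kappa\alpha(c-k_i)}E_{\mu_0}T_i$. The law $P^-$ does not depend on $\theta$. Hence convexity of relative entropy and (7.1) yield

$$\mathrm{KL}(P^-\|P^+)\le E_\theta\,\mathrm{KL}(P^-\|P^\theta)\le2^{-\kappa\alpha c}E^-\sum_iT_i\le2^{-\kappa\alpha c}E^-T,$$

which proves (7.3).

*Conclusion.* Let $\varepsilon<\Delta_c$. For the procedure of Lemma 5.1, the event $\{U\le v(c,-)\}$ has probability at least $3/5$ under $P^-$ and at most $2/5$ under $P^+$. By Pinsker's inequality, $\mathrm{KL}(P^-\|P^+)\ge2/25$. So (7.3) gives $N(\varepsilon)\ge\frac2{25}2^{\kappa\alpha c}$. In view of (7.2),

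$$\gamma_-\ge\kappa\alpha/\alpha'>\kappa .\qquad ∎$$

**References**

[1] C. Beck, A. Jentzen, K. Kleinberg and T. Kruse, *Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems*, Appl. Math. Optim. 91 (2025), article 26.

[2] D. Belomestny, J. Schoenmakers and V. Zorina, *Weighted mesh algorithms for general Markov decision processes: convergence and tractability*, J. Complexity 88 (2025), article 101932.

[3] A. Bennett, N. Kallus and M. Oprescu, *Low-rank MDPs with continuous action spaces*, arXiv:2311.03564.

[4] S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári, *X-armed bandits*, J. Mach. Learn. Res. 12 (2011), p. 1655-1695.

[5] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. 56 (2008), p. 607-617.

[6] J.-B. Grill, M. Valko and R. Munos, *Black-box optimization of noisy functions with unknown smoothness*, Adv. Neural Inf. Process. Syst. 28 (2015).

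[7] S. Heinrich, *Monte Carlo complexity of global solution of integral equations*, J. Complexity 14 (1998), p. 151-175.

[8] J.-F. Hren and R. Munos, *Optimistic planning of deterministic systems*, Lecture Notes in Comput. Sci. 5323 (2008), p. 151-164.

[9] Y. Jin, I. Karmarkar, A. Sidford and J. Wang, *Truncated variance reduced value iteration*, Adv. Neural Inf. Process. Syst. 37 (2024).

[10] M. Kearns, Y. Mansour and A. Y. Ng, *A sparse sampling algorithm for near-optimal planning in large Markov decision processes*, Machine Learning 49 (2002), p. 193-208.

[11] M. Meunier, C. Reisinger and Y. Zhang, *Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo*, arXiv:2503.21224.

[12] A. Nowak, *Discounted dynamic programming on Euclidean spaces*, Zastosowania Matematyki 16 (1979), no. 3.

[13] J. Rust, *Using randomization to break the curse of dimensionality*, Econometrica 65 (1997), p. 487-516.

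[14] V. Shoup, *Lower bounds for discrete logarithms and related problems*, Lecture Notes in Comput. Sci. 1233 (1997), p. 256-266.

[15] *The cost of solving a discounted Bellman equation at one state*, preprint, arXiv:2612.24076.

[16] *When does noise make optimal planning easier?*, preprint, arXiv:2612.32437.

**O KOSZCIE SYMULACJI W PROGRAMOWANIU DYNAMICZNYM Z DYSKONTEM I $n$-WYMIAROWYMI DECYZJAMI**

STRESZCZENIE

Badamy, ilu symulowanych przejść potrzeba w najgorszym przypadku, aby wyznaczyć optymalną wypłatę w jednym stanie z dokładnością $\varepsilon$, gdy decyzje należą do kostki $n$-wymiarowej. Dla ustalonego dyskonta i ustalonego, geometrycznie malejącego diadycznego modułu ciągłości prawa ruchu wyznaczamy wykładnik tego kosztu z dokładnością do składnika $O(\log n)$.
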